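\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\KL{\operatorname{KL}}
\newcommand\I{\mathbf{I}}
\newcommand\J{\mathbf{J}}
\newcommand\K{\mathbf{K}}
\newcommand\bfH{\mathbf{H}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Training-Free Diffusion Compression Pays an Order-Optimal Price of Realism for Log-Concave Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The price of realism is the extra mean squared error, at a given rate, of requiring a reconstruction to have the same law as the source. We determine this price up to universal constants for every log-concave source, in every dimension and at every rate. Let $M(s)$ be the minimum mean squared error of denoising the source from Gaussian noise of variance $s$. At the information rate of that noisy observation, the price is comparable to $M(s)-sM'(s)$. Training-free diffusion compression, with the exact score and the exact probability flow ODE, exceeds Shannon's distortion-rate function by at most a constant times the same quantity. Its excess distortion is therefore within a dimension-free factor of that of the best perfectly realistic code, even when that code has a freely designed encoder. For log-concave sources in Gaussian noise, we also show that a one-parameter decoder follows the whole optimal distortion-perception curve up to a universal factor in excess distortion and in squared Wasserstein-2 distance. Rates are measured by mutual information, corresponding to unlimited common randomness. The constants are explicit and are not optimized.
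\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{lossy} code that must produce realistic outputs has to accept more distortion than Shannon's theory requires. The rate-distortion-perception (RDP) tradeoff \cite{BM19} quantifies this loss. For a source $X$ in $\R^d$, with mean squared error (MSE) and the Wasserstein-2 distance, it is described by
\begin{align}
D(R,P)=&\inf_{p_{\hat X|X}}\ \E|X-\hat X|^2\notag\\
&\text{s.t. } I(X;\hat X)\le R,\quad W_2^2(p_X,p_{\hat X})\le P. \label{eq:rdp}
\end{align}
Shannon's distortion-rate function is $D(R,\infty)$. We call
\[
\Pi(R):=D(R,0)-D(R,\infty)
\]
the \emph{price of realism}. Every source satisfies $0\le\Pi(R)\le D(R,\infty)$ \cite{BM19}, and \eqref{eq:rdp} has been solved for Gaussian sources \cite{Zhang21,Qian25}. For a general high-dimensional source, neither term of $\Pi(R)$ has a formula, and their difference can be much smaller than either.

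Diffusion models offer a way to approach \eqref{eq:rdp} without training a codec. The DiffC scheme \cite{DiffC,VL25} transmits a Gaussian perturbation of $X$ by reverse channel coding (RCC) and decodes it with the probability flow ODE (PF-ODE). Wang, Bi, and Zhang \cite{WBZ26} added a decoder parameter that trades distortion against perception. They proved RDP optimality for a scalar Gaussian source, and optimality of the decoder alone for Gaussian vectors when each eigendirection has its own parameter. They left open the analysis of the full scheme in high dimension and for non-Gaussian data.

We answer this question, up to universal constants, for log-concave sources. This class contains all Gaussian vectors, Laplace products, and uniform laws on convex bodies, together with their linear images and independent sums. Exact optimality is impossible here, since isotropic noise is already suboptimal for Gaussian vectors \cite{DiffC}. A constant-factor bound on the \emph{total} distortion would say little about perception, because the whole tradeoff lies within a factor of two. We therefore bound the \emph{excess} over $D(R,\infty)$.

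Let $M(s)$ be the minimum MSE (MMSE) at noise variance $s$, and let $R_s$ be the mutual information between $X$ and the noisy observation. Define
\begin{align}
\Psi(s):=M(s)-sM'(s). \label{eq:psi}
\end{align}
Our contributions, all for log-concave $X$ and an exact diffusion model, are the following.
\begin{itemize}
\item We show that, in every dimension and for every $s>0$, the distortion $D_s^1$ of DiffC with the PF-ODE decoder satisfies
\begin{align}
\frac{\Psi(s)}{169}\ \le\ \Pi(R_s)\ \le\ D_s^1-D(R_s,\infty)\ \le\ 81\,\Psi(s). \label{eq:main}
\end{align}
Thus the denoising curve determines the price of realism up to constants, and the training-free scheme attains that order (Theorem~\ref{thm:rdp}).
\item For a fixed noisy observation, we show that the PF-ODE transports the MMSE estimate to the source law at a cost within a universal factor of the optimal transport cost. One scalar then controls the whole distortion-perception (DP) tradeoff up to that factor (Theorem~\ref{thm:dp}).
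\item We bound the rate gap between the scheme and Shannon's function by $41\Psi(s)/s$ nats. The integral of this bound over all values of $\log s$ is at most $41d$ (Corollary~\ref{cor:rate}).
\end{itemize}
The source need not have independent coordinates, a smooth density, or a well-conditioned covariance. To our knowledge, \eqref{eq:main} is the first dimension-free two-sided estimate of $\Pi$ for this class.

\textbf{Notations:} Logarithms are natural. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix or tensor. For a random vector $\xi$, we write $\|\xi\|_2=(\E|\xi|^2)^{1/2}$ and $\Var(\xi)=\Tr\Cov(\xi)$. The semidefinite order is $\preceq$, and $a\asymp b$ means that $a/b$ lies between two positive universal constants. The law of $X$ is $\mu$. We call $X$ \emph{log-concave} if it is not constant and has a log-concave density on the affine hull of its support.

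\section{Background}

This section describes the two components of the scheme and the guarantees already known for them.

\subsection{Diffusion Models and Probability Flow ODE}
Let $Y_s=X+B_s$, where $B$ is an independent standard Brownian motion. The variable $Z_t=\sqrt{\bar\alpha_t}X+\sqrt{1-\bar\alpha_t}N$ used in \cite{WBZ26} is a rescaling of $Y_s$ with $s=(1-\bar\alpha_t)/\bar\alpha_t$. Write $p_s=e^{-V_s}$ for the density of $Y_s$. Tweedie's formulas give the denoiser and its Jacobian:
\begin{align}
m_s(y):=\E[X|Y_s=y]=y-s\nabla V_s(y),\qquad
\J_s(y):=\nabla m_s(y)=\tfrac1s\Cov(X|Y_s=y). \label{eq:tweedie}
\end{align}
We also set $\K_s:=\I-\J_s=s\nabla^2V_s$, $M(s):=\E|X-m_s(Y_s)|^2$, and $R_s:=I(X;Y_s)$. The I-MMSE relation \cite{GSV05} reads
\begin{align}
\frac{d}{ds}R_s=-\frac{M(s)}{2s^2}. \label{eq:immse}
\end{align}

In these coordinates, the PF-ODE \cite{Song21} is
\begin{align}
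\frac{dy_u}{du}=\frac12\nabla V_u(y_u). \label{eq:ode}
\end{align}
It carries $p_s$ to $p_u$. Let $\Phi_s(y)$ be the limit as $u\downarrow0$ of the solution with $y_s=y$. For log-concave $X$, this limit exists, $\Phi_s$ is $1$-Lipschitz, and $\Phi_s(Y_s)\sim\mu$ (Appendix~\ref{app:flow}). Contraction properties of such heat-flow maps go back to Kim and Milman \cite{KM12}.

\subsection{Reverse Channel Coding}
Suppose that a channel has mutual information $r$ bits. With unlimited common randomness, its output can be reproduced exactly at the decoder using at most $r+\log_2(r+1)+5$ bits on average \cite{LEG18}. The overhead per source vector vanishes when independent vectors are coded jointly. Accordingly, we take $R_s$ as the rate of the scheme. The same convention gives \eqref{eq:rdp} its operational meaning \cite{TW21}.

\subsection{Existing Guarantees Beyond Gaussian Sources}
Theis et al.\ \cite{DiffC} proved two results about the PF-ODE decoder. It is the best perfectly realistic decoder for smooth product densities and their rotations. For a fixed smooth density with finite Fisher information, it halves the error of posterior sampling as $s\to0$. The flow is not an optimal transport map in general \cite{LS22}. The recent DP optimality result for flow map denoisers \cite{ZMS26} again concerns Gaussian targets.

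On the encoder side, additive Gaussian noise loses at most half a bit per dimension relative to Shannon's function \cite{ZF92}. The Shannon lower bound is accurate to a constant number of bits per dimension for scalar and certain symmetric log-concave sources \cite{MK18}. Comparisons with a Gaussian source are available at perfect realism \cite{DiffC,ZCOW26}. These estimates do not resolve $\Pi(R)$ when it is a small fraction of $D(R,\infty)$.

\section{Probability Flow ODE for Log-Concave Sources}

We first fix the observation $Y_s$ and study the decoder. The relevant benchmark is the DP function \cite{BM18}
\[
D_s(P)=\inf_{p_{\hat X|Y_s}}\big\{\E|X-\hat X|^2:\ W_2^2(p_X,p_{\hat X})\le P\big\}.
\]

\subsection{Regularity of the Denoiser}
The following lemma collects the consequences of log-concavity that we need.

\begin{lemma}\label{lem:reg}
Let $X$ be log-concave and $0<u<s$.
\begin{itemize}
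\item[(a)] At every point, $0\preceq\J_s\preceq\I$ and $s|\nabla\J_s|^2\le4\Tr(\J_s\K_s)$. In particular, $V_s$ is convex.
\item[(b)] $\E[\K_u(Y_u)|Y_s]\preceq\K_s(Y_s)$.
\item[(c)] $\Psi(s)=s\,\E\Tr(\J_s\K_s)(Y_s)$. The function $\Psi$ is nondecreasing, and $\Psi(s)/s^6$ is nonincreasing. Moreover,
\begin{align}
k(s):=s\,\E|\nabla V_s(Y_s)|^2=d-\frac{M(s)}s\quad\text{satisfies}\quad k'(s)=\frac{\Psi(s)}{s^2}. \label{eq:k}
\end{align}
\item[(d)] $\Psi(s)\le\big\|X-\E[m_s(Y_s)|X]\big\|_2^2\le3\Psi(s)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

By (c), directions that the denoiser keeps intact or removes completely contribute nothing to $\Psi$. By (d), $\Psi$ is comparable to the squared bias of the denoiser. The main difficulty in the proofs is to avoid errors proportional to the number of kept or removed directions, since either number can be far larger than $\Psi(s)/s$.

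\subsection{Order-Optimal Distortion-Perception Tradeoff Under Gaussian Noise}
The DP function is determined by a single transport cost.

\begin{proposition}[\cite{FMM21}]\label{prop:fmm}
Let $\E|X|^2<\infty$ and $P_s^\star:=W_2^2(p_{m_s(Y_s)},p_X)$. Then $D_s(P)=M(s)+\big(\sqrt{P_s^\star}-\sqrt P\big)_+^2$.
\end{proposition}

The optimal curve thus consists of the pairs $\big(M(s)+\theta^2P_s^\star,\,(1-\theta)^2P_s^\star\big)$ for $\theta\in[0,1]$. In \cite{FMM21}, these pairs are attained by interpolating between $m_s(Y_s)$ and its optimal transport to $\mu$. We use the same interpolation, with the PF-ODE in place of that transport:
\begin{align}
\hat X_s^\theta:=(1-\theta)\,m_s(Y_s)+\theta\,\Phi_s(Y_s). \label{eq:dec}
\end{align}
One run of the ODE yields the outputs for all $\theta$. At $\theta=1$, this is the decoder of DiffC. Put $D_s^\theta:=\E|X-\hat X_s^\theta|^2$ and $P_s^\theta:=W_2^2(p_X,p_{\hat X_s^\theta})$.

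\begin{theorem}\label{thm:dp}
Let $X$ be log-concave in $\R^d$ and $s>0$. The cost $\Delta_s:=\|\Phi_s(Y_s)-m_s(Y_s)\|_2^2$ satisfies
\begin{align}
\frac{\Psi(s)}{169}\le P_s^\star\le\Delta_s\le11\,\Psi(s). \label{eq:dp}
\end{align}
Consequently, with $C=11\cdot169$, every $\theta\in[0,1]$ satisfies
\begin{align}
D_s^\theta-M(s)=\theta^2\Delta_s\le C\theta^2P_s^\star,\qquad
P_s^\theta\le(1-\theta)^2\Delta_s\le C(1-\theta)^2P_s^\star. \label{eq:curve}
\end{align}
\end{theorem}
\begin{proof}
The middle inequality in \eqref{eq:dp} holds because $\Phi_s(Y_s)\sim\mu$. The last inequality is proved in Appendix~\ref{app:flow} and the first in Appendix~\ref{app:conv}. The distortion identity in \eqref{eq:curve} follows from the orthogonality of $X-m_s(Y_s)$ to functions of $Y_s$. The perception bound follows by coupling $\hat X_s^\theta$ with $\Phi_s(Y_s)$.
\end{proof}

For comparison, posterior sampling has excess distortion $M(s)$, and the ratio $M(s)/\Psi(s)$ is unbounded even for Gaussian sources.

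\begin{remark}
The decoder of \cite{WBZ26} multiplies the right side of \eqref{eq:ode} by $2-\rho$. Among log-concave sources, its endpoint $\rho=0$ returns the MMSE estimate at all noise levels only for Gaussians. Indeed, along that flow, \eqref{eq:pde} gives $\frac{d}{du}m_u(y_u)=\frac12\Delta m_u(y_u)$, where $\Delta$ without a subscript is the Laplacian. If the output always equals the MMSE estimate, then $m_u(y_u)$ is constant along every trajectory. Hence $\J_u$ is bounded and harmonic, so it is constant and $X$ is Gaussian. This is why we use \eqref{eq:dec} to move along the DP axis.
\end{remark}

\section{The RDP Function: Order-Optimality of the Full Scheme}

We now compare the scheme with codes that may use any encoder. By \eqref{eq:k}, the positive function $M(s)/s$ is nonincreasing. Together with \eqref{eq:immse} and $R_s\le\Var(X)/(2s)$, this shows that $s\mapsto R_s$ is a bijection of $(0,\infty)$. The next theorem therefore covers every positive rate.

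\begin{theorem}\label{thm:rdp}
Let $X$ be log-concave in $\R^d$ and $s>0$.
\begin{itemize}
\item[(a)] (Converse.) For every $P\ge0$,
\[
D(R_s,P)-D(R_s,\infty)\ \ge\ \Big(\tfrac1{13}\sqrt{\Psi(s)}-\sqrt P\Big)_+^2 .
\]
\item[(b)] (Achievability.) Every reconstruction $\hat X$ satisfies
\begin{align}
\E|X-\hat X|^2+2sI(X;\hat X)\ \ge\ M(s)+2sR_s-70\,\Psi(s). \label{eq:lag}
\end{align}
Consequently, for every $\theta\in[0,1]$, the training-free scheme has rate $R_s$ and
\[
D_s^\theta-D(R_s,\infty)\le(70+11\theta^2)\Psi(s),\qquad P_s^\theta\le11(1-\theta)^2\Psi(s).
\]
\end{itemize}
In particular, \eqref{eq:main} holds.
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix~\ref{app:conv}, and \eqref{eq:lag} in Appendix~\ref{app:ach}. Applying \eqref{eq:lag} to reconstructions of rate at most $R_s$ gives $M(s)-D(R_s,\infty)\le70\Psi(s)$. Theorem~\ref{thm:dp} then gives the rest of (b). Taking $P=0$ and $\theta=1$ yields \eqref{eq:main}.
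\end{proof}

Both parts rest on the following comparison between an arbitrary representation of $X$ and the noisy observation.

\begin{lemma}\label{lem:tan}
Let $X$ be log-concave and $s>0$. Let $U$ satisfy $I(X;U)<\infty$, and put $X^*=\E[X|U]$. For every coupling of $X^*$ with a random vector $Y'\sim p_s$,
\begin{align}
\E|X-X^*|^2+2sI(X;U)\ \ge\ M(s)+2sR_s+2s\,\E\big\langle\nabla V_s(Y'),\,X^*-m_s(Y')\big\rangle. \label{eq:tan}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The two parts use different couplings. For the converse, we build $Y'$ by adding noise and then following the PF-ODE. The last term in \eqref{eq:tan} is then at least a constant times $\Psi(s)$, unless the law of $X^*$ is far from $\mu$. For \eqref{eq:lag}, we use independent noise. The last term is then controlled by the bias of Shannon's optimal test channel, and a differential inequality in $s$ completes the bound.

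\begin{corollary}\label{cor:rate}
Let $X$ be log-concave in $\R^d$, with Shannon rate-distortion function $R_{\rm Sh}$. The rate gap $\varepsilon(s):=R_s-R_{\rm Sh}(D_s^1)$ of the perfectly realistic scheme satisfies
\[
0\le\varepsilon(s)\le\frac{41\,\Psi(s)}s,\qquad \int_0^\infty\varepsilon(s)\,\frac{ds}s\le41d,\qquad \lim_{s\to0}\varepsilon(s)=0 .
\]
\end{corollary}
\begin{proof}
The first bound follows from \eqref{eq:lag} and $D_s^1\le M(s)+11\Psi(s)$. The second follows from \eqref{eq:k}, since $0\le k\le d$. Finally, monotonicity of $\Psi$ gives $\Psi(s)/(2s)\le k(2s)-k(s)$. The right side tends to zero because $k$ is monotone and bounded.
\end{proof}

\section{Examples}

\textbf{Gaussian Vectors:} If the covariance has positive eigenvalues $\lambda_i$, then $\Psi(s)=\sum_i\lambda_is^2/(\lambda_i+s)^2\asymp\sum_i\min\{\lambda_i,s^2/\lambda_i\}$. In the standard isotropic case, \eqref{eq:main} gives $\Pi(R)\asymp de^{-4R/d}$, in agreement with the exact formula of \cite{Zhang21}.

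\textbf{The Cube:} Let $X$ be uniform on $[0,1]^d$, and let $F$ be the standard normal distribution function. Each coordinate of $Y_s$ has density $F(y/\sqrt s)-F((y-1)/\sqrt s)$. Hence $k(s)\sim2d\sqrt s\int(F')^2/F$ as $s\to0$. Lemma~\ref{lem:reg}(c) gives $\Psi(s)/s\asymp k(4s)-k(s)$, so $\Psi(s)\asymp ds^{3/2}$ for small $s$. Since $R_s/d=-\frac12\log(2\pi es)+o(1)$, we obtain $\Pi(R)\asymp de^{-3R/d}$ for large $R/d$. The boundary changes the exponent of the price, and the same scheme attains both exponents.

\textbf{A Source That Is Not Log-Concave:} Let $X=(S,\eta N)$, where $S$ is uniform on $\{\pm1\}$ and $N\sim\mathcal N(0,1)$ is independent. Take $R=\log2$. Transmitting $S$ shows that $D(R,\infty)\le\eta^2$ and $\Pi(R)\le2\eta^2$. With $\gamma=1/s$, the condition $R_s=R$ reads
\[
H(S|Y_s)=\tfrac12\log(1+\gamma\eta^2),
\]
which forces $\gamma\to\infty$ as $\eta\to0$. The MMSE of $S$ is $e^{-\gamma/2}\E[1/\cosh(\sqrt\gamma N)]$. Its second factor decreases in $\gamma$, so integrating the I-MMSE relation over $[\gamma,\infty)$ shows that this MMSE is at least $H(S|Y_s)$. Therefore $M(s)/\eta^2\to\infty$. Every decoder of $Y_s$ then exceeds $D(R,\infty)$ by an unbounded multiple of $\Pi(R)$, so order-optimality does not extend to all sources.

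\section{Discussions}

\textbf{On the Constants:} The constants are crude. For a scalar Gaussian source, $\Pi(R_s)/\Psi(s)$ lies between $1/4$ and $1$. Our upper bounds are numerically informative only when $\Psi(s)$ is a small fraction of $M(s)$. The content of the theorems is that the constants do not depend on the dimension, the rate, or the log-concave law.

\textbf{On Measuring the Price:} Let $Y_s$ and $\tilde Y_s$ be conditionally independent noisy copies of $X$. The squared bias in Lemma~\ref{lem:reg}(d) equals $\E\langle X-m_s(Y_s),X-m_s(\tilde Y_s)\rangle$. For log-concave data, the order of $\Pi(R_s)$ can thus be estimated with two denoiser calls per sample.

\textbf{On the Scope:} We assume the exact score and an exactly solved ODE. We do not bound the score-scaled decoder of \cite{WBZ26} for $\rho<1$. Theorem~\ref{thm:rdp} gives matching orders for $D(R_s,P)-D(R_s,\infty)$ when $P\le\Psi(s)/676$. For larger $P$, the scheme is still within an additive $81\Psi(s)$ of the optimum, but we do not claim a multiplicative bound.

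\section{Conclusions}
For log-concave sources, the price of realism in compression, its counterpart in Gaussian denoising, and the squared bias of the denoiser all have the order of $M(s)-sM'(s)$, uniformly in the dimension. Isotropic noise followed by the exact PF-ODE attains this order. On this class, redesigning the encoder or the decoder can reduce the excess distortion of perfectly realistic compression by at most a universal factor.

\appendices

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Given $Y_s=y$, put $\xi=(X-m_s(y))/\sqrt s$. This vector is centered and has covariance $\J=\J_s(y)$. On its affine hull, its density is a log-concave function times the standard Gaussian density. The Brascamp--Lieb inequality \cite{BL76} therefore gives
\begin{align}
\Var f(\xi)\le\E|\nabla f(\xi)|^2 \label{eq:poinc}
\end{align}
for smooth $f$. Linear functions give $0\preceq\J\preceq\I$.

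By \eqref{eq:poinc}, each moment of $\xi$ is bounded in terms of its order and $d$. The spatial derivatives of $\J_s$ are cumulants of $\xi$ times powers of $s^{-1/2}$. They are thus bounded uniformly in $y$ and locally uniformly in $s>0$. Also, $\nabla V_s$ grows at most linearly and $Y_s$ has all moments. These facts justify the differentiations and integrations by parts below.

\emph{Part (a).} Bounding third moments through \eqref{eq:poinc} is a familiar step in stochastic localization \cite{Chen21}. Here we need a bound that also vanishes at $\J=\I$. Fix a symmetric matrix $\bfH$, and put $q=\xi^\top\bfH\xi$ and $t=\E[q\xi]$. For vectors $b$ and $c$, apply \eqref{eq:poinc} to $q+\langle b,\xi\rangle$ and use $\Var(q-\langle c,\xi\rangle)\ge0$. This gives
\[
\Var q+2\langle b,t\rangle-b^\top\K b\le4\Tr(\bfH\J\bfH)\le4|\bfH|^2,\qquad
\Var q\ge2\langle c,t\rangle-c^\top\J c .
\]
Choose $b=\J a$ and $c=\K a$. Then $2\langle a,t\rangle-a^\top\J\K a\le4|\bfH|^2$ for every $a$. Rescaling $a$ yields
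\[
\langle a,t\rangle^2\le4|\bfH|^2\,a^\top\J\K a .
\]
Since $\sqrt s\,\partial_a\J_s=\E[\langle a,\xi\rangle\xi\xi^\top]$, maximizing over $\bfH$ gives $s|\partial_a\J_s|^2\le4a^\top\J\K a$. Summing over an orthonormal basis proves (a).

\emph{Part (b).} Both $p_u$ and $p_um_u$ solve the heat equation $\partial_uf=\frac12\Delta f$. Hence
\begin{align}
\partial_um_u=\tfrac12\Delta m_u-\J_u\nabla V_u,\qquad
\partial_u\J_u=\tfrac12\Delta\J_u-(\nabla V_u\cdot\nabla)\J_u-\tfrac1u\J_u\K_u, \label{eq:pde}
\end{align}
where the second equation is the gradient of the first. It is equivalent to
\begin{align}
(\partial_u-\tfrac12\Delta)(p_u\J_u)=-\tfrac1up_u\J_u\K_u\preceq0. \label{eq:heatJ}
\end{align}
Duhamel's formula shows that $p_s\J_s$ is dominated by the convolution of $p_u\J_u$ with the $\mathcal N(0,(s-u)\I)$ density. Dividing by $p_s$ gives $\J_s(Y_s)\preceq\E[\J_u(Y_u)|Y_s]$, which is (b).

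\emph{Part (c).} All functions in this part are evaluated at $Y_s$. By \eqref{eq:tweedie}, $M(s)/s=\E\Tr\J_s$. Integrating \eqref{eq:heatJ} gives $(M/s)'=-\E\Tr(\J_s\K_s)/s$. This proves the formula for $\Psi$ and shows that
\begin{align}
s\,\E\Tr\J_s^2=sM'(s)=M(s)-\Psi(s). \label{eq:J2}
\end{align}
Integration by parts gives $k(s)=s\E\Delta V_s=\E\Tr\K_s$, and \eqref{eq:k} follows. Next, \eqref{eq:pde} implies
\[
(\partial_s-\tfrac12\Delta)(p_s\Tr\J_s^2)=-p_s|\nabla\J_s|^2-\tfrac2sp_s\Tr(\J_s^2\K_s).
\]
Integrating and using \eqref{eq:J2}, we obtain
\[
\Psi'(s)=-sM''(s)=s\,\E|\nabla\J_s|^2+2\,\E\Tr(\J_s^2\K_s).
\]
By (a), this lies in $[0,6\Psi(s)/s]$, which proves both monotonicity claims.

\emph{Part (d).} For $N\sim\mathcal N(0,\I)$, expansion in Hermite polynomials gives the inequalities \cite{HK95}
\[
\E|\nabla f(N)|^2-\tfrac12\E|\nabla^2f(N)|^2\le\Var f(N)\le\E|\nabla f(N)|^2 .
\]
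Apply them, conditionally on $X$, to the coordinates of $f(z)=\sqrt s\,\nabla V_s(X+\sqrt sz)$. Here $\nabla f=\K_s$ and $|\nabla^2f|^2=s|\nabla\J_s|^2$. Moreover, $\E|f(N)|^2=\E\Tr\K_s$ and $\sqrt s\,\E[f(N)|X]=X-\E[m_s(Y_s)|X]$. It follows that
\[
\E\Tr(\J_s\K_s)\le\tfrac1s\big\|X-\E[m_s(Y_s)|X]\big\|_2^2\le\E\Tr(\J_s\K_s)+\tfrac s2\E|\nabla\J_s|^2 .
\]
Parts (a) and (c) complete the proof. \qed

\section{Achievability Proof for Theorem~\ref{thm:dp}}\label{app:flow}

\subsection{The Flow Down to Zero Noise}
The vector field in \eqref{eq:ode} is globally Lipschitz on compact subintervals of $(0,\infty)$. The heat equation can be written as $\partial_up_u+\operatorname{div}(\frac12p_u\nabla V_u)=0$. Thus a solution that has the law $p_u$ at one positive level has that law at every positive level. For such a solution, define $e_r:=r\nabla V_{r^2}(y_{r^2})$. Then
\begin{align}
\frac{d}{dr}y_{r^2}=e_r,\qquad m_{r^2}(y_{r^2})=y_{r^2}-re_r,\qquad \|e_r\|_2^2=k(r^2)\le d. \label{eq:er}
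\end{align}
Hence $y_u$ converges almost surely and in $L^2$ as $u\downarrow0$, and its limit $y_0$ has law $\mu$. Since each $V_u$ is convex, the maps $y_s\mapsto y_u$ with $u<s$ are $1$-Lipschitz. They converge on a dense set, and therefore everywhere, to a $1$-Lipschitz map $\Phi_s$.

\subsection{The Transport Cost}
Fix $s$ and write $\Psi=\Psi(s)$. For $0\le u\le s$, define
\[
\pi_u(y):=\E\,m_s(y+B_{s-u}).
\]
Then $\pi_s=m_s$ and $\pi_0(X)=\E[m_s(Y_s)|X]$. Let $L_u=\Delta-\nabla V_u\cdot\nabla$ act coordinatewise. Since $\partial_u\pi_u=-\frac12\Delta\pi_u$, along \eqref{eq:ode} we have
\begin{align}
\frac d{du}\pi_u(y_u)=-\frac12(L_u\pi_u)(y_u). \label{eq:along}
\end{align}

Two integrations by parts give the integrated Bochner identity
\[
\E|L_u\pi_u|^2=\E|\nabla^2\pi_u|^2+\tfrac1u\E\Tr\big((\nabla\pi_u)^2\K_u\big),
\]
where all terms are evaluated at $Y_u$. See \cite{KP23} for related uses of this identity along the heat flow. By Jensen's inequality and Lemma~\ref{lem:reg}(a), the first term is at most $\E|\nabla\J_s(Y_s)|^2\le4\Psi/s^2$. The matrix $\nabla\pi_u(Y_u)=\E[\J_s(Y_s)|Y_u]$ lies between $0$ and $\I$, so it dominates its square. Lemma~\ref{lem:reg}(b) then gives
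\[
\E\Tr\big((\nabla\pi_u)^2\K_u\big)\le\E\Tr\big(\J_s(Y_s)\K_u(Y_u)\big)\le\E\Tr\big(\J_s(Y_s)\K_s(Y_s)\big)=\frac\Psi s .
\]
Therefore,
\begin{align}
\|L_u\pi_u(Y_u)\|_2^2\le\Big(\frac4s+\frac1u\Big)\frac\Psi s,\qquad 0<u\le s. \label{eq:boch}
\end{align}

This bound depends only on the law of $Y_u$, so it also holds at $y_u$. The maps $\pi_u$ are $1$-Lipschitz and converge uniformly to $\pi_0$. Integrating \eqref{eq:along} and substituting $u=st^2$, we find
\[
\|\pi_0(y_0)-m_s(y_s)\|_2\le\sqrt\Psi\int_0^1\sqrt{1+4t^2}\,dt\le\sqrt{7\Psi/3}.
\]
Since $y_0\sim\mu$, Lemma~\ref{lem:reg}(d) gives $\|y_0-\pi_0(y_0)\|_2\le\sqrt{3\Psi}$. Thus $\Delta_s\le(\sqrt3+\sqrt{7/3})^2\Psi\le11\Psi$. \qed

\section{Converse Proofs for Theorems~\ref{thm:dp} and \ref{thm:rdp}}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:tan}}
Define
\[
\psi(x):=\sup_y\big\{2sV_s(y)-|y-x|^2\big\}-sd\log(2\pi s).
\]
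Up to normalization, this is the penalty whose proximal map is the MMSE denoiser \cite{Grib11}. For a law $\nu$ with mean $x$ and any $y$, the Gibbs variational principle gives
\[
\Var(\nu)+|x-y|^2+2s\KL(\nu\|\mu)\ge-2s\log\int e^{-|z-y|^2/(2s)}\mu(dz)=2sV_s(y)-sd\log(2\pi s).
\]
Apply this to the conditional law of $X$ given $U$. It shows that the left side of \eqref{eq:tan} is at least $\E\psi(X^*)$.

Now fix $x$ and $y'$, and choose $y=x+s\nabla V_s(y')$ in the supremum. Then $y-y'=x-m_s(y')$. Convexity of $V_s$ yields
\[
\psi(x)\ge2sV_s(y')-s^2|\nabla V_s(y')|^2-sd\log(2\pi s)+2s\langle\nabla V_s(y'),x-m_s(y')\rangle .
\]
Substitute $(X^*,Y')$ and take expectations. The identities $\E V_s(Y')=R_s+\frac d2\log(2\pi es)$ and $s^2\E|\nabla V_s(Y')|^2=sd-M(s)$ give \eqref{eq:tan}. \qed

\subsection{A Bound for Every Representation}
\begin{lemma}\label{lem:conv}
In the setting of Lemma~\ref{lem:tan}, let $\omega=W_2(p_{X^*},\mu)$. Then
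\begin{align}
\E|X-X^*|^2-M(s)+2s\big(I(X;U)-R_s\big)+14\,\omega^2\ \ge\ 0.09\,\Psi(s). \label{eq:star}
\end{align}
\end{lemma}
\begin{proof}
Put $\sigma=\sqrt s$ and $r=\sigma/2$. Couple $X^*$ optimally with $X'\sim\mu$. Set $y_{r^2}=X'+rN$, where $N$ is an independent standard Gaussian vector. Run \eqref{eq:ode} from level $r^2$ up to level $s$, and take $Y'=y_s\sim p_s$. In the notation of \eqref{eq:er}, the last term of \eqref{eq:tan} equals $2\sigma(T_1+T_2)$, where
\[
T_1=\E\langle e_\sigma,X'-m_s(y_s)\rangle,\qquad T_2=\E\langle e_\sigma,X^*-X'\rangle .
\]

The vector $e_\sigma$ is a function of $y_{r^2}$, so we may replace $X'$ by $m_{r^2}(y_{r^2})$ in $T_1$. By \eqref{eq:er},
\[
m_{r^2}(y_{r^2})-m_s(y_s)=r(e_\sigma-e_r)+\int_r^\sigma(e_\sigma-e_\tau)\,d\tau .
\]
Also, $2\E\langle e_\sigma,e_\sigma-e_\tau\rangle=k(s)-k(\tau^2)+\|e_\sigma-e_\tau\|_2^2$. Writing $\delta=\|e_\sigma-e_r\|_2$, we obtain
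\[
T_1\ge\frac{r\delta^2}2+\frac r2\big(k(s)-k(r^2)\big)+\frac12\int_r^\sigma\big(k(s)-k(\tau^2)\big)d\tau
=\frac{r\delta^2}2+\int_r^\sigma\frac{\Psi(\tau^2)}{\tau^2}\,d\tau .
\]
The equality follows from integration by parts and \eqref{eq:k}.

For $T_2$, write $e_\sigma=(e_\sigma-e_r)+e_r$. Independence of $N$ gives $r\,\E[e_r|X^*,X']=X'-\E[m_{r^2}(y_{r^2})|X']$. Lemma~\ref{lem:reg}(d) therefore implies
\[
T_2\ge-\omega\delta-\frac\omega r\sqrt{3\Psi(r^2)} .
\]

Let $z=2\sigma\int_r^\sigma\Psi(\tau^2)\tau^{-2}d\tau$. The two monotonicity statements in Lemma~\ref{lem:reg}(c) give
\[
z\ge2\Psi(r^2),\qquad z\ge2\Psi(s)\int_{1/2}^1t^{10}dt\ge0.18\,\Psi(s).
\]
Using $r\delta^2/2-\omega\delta\ge-\omega^2/(2r)$, we conclude that
\[
2\sigma(T_1+T_2)\ge z-2\omega^2-\sqrt{24z}\,\omega\ge\frac z2-14\omega^2\ge0.09\,\Psi(s)-14\omega^2 .
\]
Substitution in \eqref{eq:tan} proves the lemma.
\end{proof}

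\subsection{Completion of the Converse Proofs}
Taking $U=Y_s$ in \eqref{eq:star} gives $P_s^\star\ge0.09\,\Psi(s)/14\ge\Psi(s)/169$. This completes the proof of Theorem~\ref{thm:dp}.

For Theorem~\ref{thm:rdp}(a), let $\hat X$ be feasible for $D(R_s,P)$ with finite distortion, and take $U=\hat X$. By orthogonality,
\[
E:=\E|X-\hat X|^2-D(R_s,\infty)=E_1+E_2,
\]
where $E_1=\E|X-X^*|^2-D(R_s,\infty)$ and $E_2=\E|X^*-\hat X|^2$. Data processing gives $E_1\ge0$ and $M(s)\ge D(R_s,\infty)$. The triangle inequality gives $\omega\le\sqrt{E_2}+\sqrt P$. Hence \eqref{eq:star} implies
\[
0.09\,\Psi(s)\le E_1+14\big(\sqrt{E_2}+\sqrt P\big)^2\le14\big(\sqrt E+\sqrt P\big)^2 .
\]
Thus $\sqrt E+\sqrt P\ge\sqrt{\Psi(s)}/13$. Taking the infimum over $\hat X$ proves (a). \qed

\section{Achievability Proof for Theorem~\ref{thm:rdp}}\label{app:ach}

It remains to prove \eqref{eq:lag}. Define
\[
\ell(s):=\inf_{\hat X}\big\{\E|X-\hat X|^2+2sI(X;\hat X)\big\},\qquad G(s):=M(s)+2sR_s-\ell(s).
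\]
We must show that $G\le70\Psi$. The function $\ell$ is concave and nonnegative. Therefore $G$ is locally Lipschitz, and $G\le2\Var(X)$ because $R_s\le\Var(X)/(2s)$.

\subsection{The Optimal Test Channel}
We use the classical Gibbs form of the optimal channel \cite{Cs74}, and include a short derivation. Let
\[
\mathcal F(\nu)=-2s\,\E\log\int e^{-|X-\hat x|^2/(2s)}\,\nu(d\hat x).
\]
By Fatou's lemma, $\mathcal F$ is lower semicontinuous on the vaguely compact set of subprobability measures. It thus has a minimizer $\nu$, with $\mathcal F(\nu)<\infty$. The minimizer has mass one, since otherwise normalizing it would decrease $\mathcal F$.

The Gibbs principle shows that every channel has $\E|X-\hat X|^2+2sI(X;\hat X)\ge\mathcal F(p_{\hat X})\ge\mathcal F(\nu)$. The channel
\[
p_{\hat X|X}(d\hat x|x)\propto e^{-|x-\hat x|^2/(2s)}\,\nu(d\hat x)
\]
satisfies $\E|X-\hat X|^2+2s\E\KL(p_{\hat X|X}\|\nu)=\mathcal F(\nu)$. The mean divergence is at least $I(X;\hat X)$, so this channel attains $\ell(s)$. Denote its distortion and rate by $D^*$ and $R^*$. Optimality forces $\E[X|\hat X]=\hat X$.

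Put $g(x)=\E[\hat X|X=x]$ and $w=\|X-g(X)\|_2$. The Gibbs form makes $g$ smooth on $\R^d$, with $s\nabla g(x)=\Cov(\hat X|X=x)\succeq0$. The bias-variance decomposition is therefore
\begin{align}
D^*=w^2+s\,\E\Tr\nabla g(X). \label{eq:bv}
\end{align}

\subsection{A Large Gap Forces a Large Bias}
Apply Lemma~\ref{lem:tan} with $U=\hat X$ and $Y'=X+B_s$, where $B_s$ is independent of $(X,\hat X)$. By orthogonality, we may replace $m_s(Y')$ by $X$ in the last term. Since $Y'$ and $\hat X$ are independent given $X$, Lemma~\ref{lem:reg}(d) gives
\begin{align}
G\le2s\,\E\langle\nabla V_s(Y'),X-\hat X\rangle=2\,\E\langle X-\pi_0(X),X-g(X)\rangle\le2\sqrt{3\Psi}\,w. \label{eq:Gw}
\end{align}

\subsection{A Large Bias Forces a Large Distortion}
Let $h=g\circ\Phi_s$. This map is locally Lipschitz, and $\nabla h=\nabla g(\Phi_s)\nabla\Phi_s$ almost everywhere. The matrix $\nabla g$ is positive semidefinite, while $\nabla\Phi_s\J_s$ has operator norm at most one. Since $\Phi_s(Y_s)\sim\mu$,
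\[
\E\Tr(\J_s\nabla h)(Y_s)\le\E\Tr\nabla g(X).
\]
By \eqref{eq:bv}, $h(Y_s)$ is square integrable and $\nabla h(Y_s)$ is integrable. Integration by parts with a cutoff thus gives
\[
\E\Tr(\J_s\nabla h)(Y_s)=-\E\langle h,L_sm_s\rangle(Y_s).
\]
The same identity holds with $m_s$ in place of $h$. Subtracting the two identities, we obtain
\[
\E\Tr\nabla g(X)\ge\E\Tr\J_s^2(Y_s)-\|h(Y_s)-m_s(Y_s)\|_2\,\|L_sm_s(Y_s)\|_2 .
\]
Appendix~\ref{app:flow} gives $\|h(Y_s)-m_s(Y_s)\|_2\le w+\sqrt{11\Psi}$, and \eqref{eq:boch} at $u=s$ gives $s\|L_sm_s(Y_s)\|_2\le\sqrt{5\Psi}$. Combining these bounds with \eqref{eq:J2} and \eqref{eq:bv} yields
\begin{align}
D^*-M\ge w^2-\sqrt{5\Psi}\,w-(1+\sqrt{55})\Psi. \label{eq:Dw}
\end{align}

\subsection{The Differential Inequality}
For every $s'$, we have $\ell(s')\le D^*+2s'R^*$, with equality at $s'=s$. Hence $\ell'(s)=2R^*$ wherever $\ell$ is differentiable. At such points, \eqref{eq:immse} and \eqref{eq:Dw} give
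\begin{align}
sG'=2s(R_s-R^*)-\Psi=G+D^*-M-\Psi\ge G+w^2-\sqrt{5\Psi}\,w-(2+\sqrt{55})\Psi. \label{eq:ric}
\end{align}

Suppose that $G>70\Psi$ at such a point. Then \eqref{eq:Gw} implies $\Psi>0$ and $w>20.2\sqrt\Psi$. For $t\ge20.2$, we have $t^2-\sqrt5\,t-2-\sqrt{55}\ge10\sqrt3\,t$. Using this with $t=w/\sqrt\Psi$ in \eqref{eq:ric}, and then using \eqref{eq:Gw} again, we get
\[
sG'\ge G+10\sqrt{3\Psi}\,w\ge6G .
\]
Thus $G(s)/s^6$ is nondecreasing on every interval where $G>70\Psi$. By Lemma~\ref{lem:reg}(c), $(G-70\Psi)/s^6$ is also nondecreasing there.

If $G(s_0)>70\Psi(s_0)$ for some $s_0$, continuity now shows that the inequality persists for all $s\ge s_0$. It follows that $G(s)\ge G(s_0)(s/s_0)^6\to\infty$, contradicting $G\le2\Var(X)$. Hence $G\le70\Psi$ everywhere, which is \eqref{eq:lag}. \qed

\end{document}
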